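# Efficient Learnability of the Superset Label Learning Problem: A Sharp Threshold and a General Dichotomy for Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Superset Label Learning (SLL), each training instance comes with a set of labels that contains its true label. Learning is statistically possible whenever the ambiguity degree $\gamma$ is below 1. We determine when *efficient* learnability survives, in the realizable, distribution-free statistical query (SQ) model with a fixed number $L\ge3$ of labels. If $\gamma<1/(L-1)$, every class that is efficiently SQ learnable from true labels remains so. If $\gamma>1/(L-1)$, some such class becomes superpolynomially hard for SQ algorithms, even with one distractor per instance. The threshold is a case of a general dichotomy. For every fixed form of weak supervision in which an adversary chooses, instance by instance, among finitely many known observation distributions, we give a necessary and sufficient condition for efficient SQ learnability to be preserved. The lower bounds are unconditional, and the hard classes are constructed for the purpose.

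## 1. Introduction

A superset label consists of the true label of an instance together with some distractors. The *ambiguity degree* $\gamma$ is the largest probability, over instances and wrong labels, that the wrong label appears as a distractor (Cour et al., 2011). Liu and Dietterich (2014) showed that $\gamma<1$ suffices for learning any class of finite Natarajan dimension in the realizable case. They presented this as a step toward a general theory of weak supervision.

Their learner searches for a hypothesis consistent with all the supersets, and their analysis does not bound the cost of that search. Suppose we already have an efficient algorithm for fully labeled data. For which $\gamma$ must there also be one for superset labels? More generally, which forms of weak supervision preserve efficient learning?

We answer both questions in the realizable, distribution-free statistical query model of Kearns (1998), with the number of labels and the form of supervision held fixed.

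For superset labels the threshold is $1/(L-1)$. Below it, a constant fraction of the examples have no distractor, and the learner can discard the rest. Above it, no general SQ method works. We construct a class over $\{0,1\}^n$ that is learnable in polynomial time from true labels, but has SQ complexity $n^{\Omega((\log\log n)^2)}$ from superset labels. The bound rises to $2^{n^{\Omega(1)}}$ when $\gamma\ge2/(L+1)$, which for three labels is the entire hard range.

For general weak supervision, we let each label have finitely many *modes* of producing an observation, and let the mode depend arbitrarily on the instance. Call a label *exposed* in a set of modes if some statistic of the observation has mean zero for the other labels and nonnegative mean, not always zero, for this one. We show that efficient SQ learnability is preserved exactly when every set of modes with at least two labels has two exposed labels.

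The main difficulty is necessity. The hard class must give away its secret under *every* sufficiently spread distribution of labeled data. Yet a very small freedom in choosing the distractors must be enough to hide the secret. We achieve this with a low-degree polynomial inequality that forces a bias in the data, while allowing that bias to be cancelled by a tiny reweighting.

The hard classes are artificial. Our results concern methods that work for all efficiently SQ learnable classes, and they do not settle the complexity of a particular class such as linear classifiers.

## 2. Related Work

Cour et al. (2011) and Liu and Dietterich (2014) give statistical guarantees that allow instance-dependent distractors. When the observation depends on the label alone, through a known matrix of full rank, losses and queries can be corrected by inverting the matrix (Cid-Sueiro, 2012; van Rooyen & Williamson, 2018). Kearns (1998) proved that efficient SQ learnability survives random classification noise. Fotakis et al. (2021) proved the same for coarse labels drawn from an information-preserving distribution of partitions. Our algorithm applies such corrections recursively, to different parts of the instance space.

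SQ lower bounds are known for particular noise models. Chen et al. (2020), Diakonikolas and Kane (2022), and Nasser and Tiegel (2022) treat halfspaces with Massart noise. Diakonikolas et al. (2025) treat multiclass linear classifiers when one row of the noise matrix is a convex combination of the others. That situation cannot arise for supersets with $\gamma<1$, since one label would then be a distractor with probability one. We know of no earlier characterization for instance-dependent supervision, or of an earlier exact threshold for the preservation of SQ learnability in SLL.

Several of our tools are borrowed. We bound SQ complexity by pairwise correlations (Feldman et al., 2017) and moment matching (Diakonikolas et al., 2017). We match moments by restricting to a periodic set, as Nasser and Tiegel do. Selecting coordinates by the graph of a polynomial comes from Nisan and Wigderson (1994). Classes that combine an encoded key with a random-looking function of the key are common in separations; see Blanc et al. (2025). Lemma 5.1 is a quantitative case of classical weighted approximation (Lubinsky, 2007). Section 5 is related in spirit to recent failures of dimension-free polynomial inequalities below $L^2$ (Chen et al., 2026; arXiv:2612.36345), but it does not use those results.

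## 3. Superset Label Learning with Statistical Queries

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{1,\dots,L\}$. A class $\mathcal H$ specifies a set of functions $\mathcal X\to\mathcal Y$ for each $n$. We write $\mathbb I(\cdot)$ for the indicator function.

A *supervision model* consists of a finite observation space $\mathcal O$ and a finite set $I$ of *modes*. Mode $i$ has a label $y_i$ and a distribution $q_i$ on $\mathcal O$ with rational probabilities. Every label has at least one mode. The model is known and does not depend on $n$.

A learning problem is given by a target $h\in\mathcal H$ and an arbitrary joint distribution of pairs $(x,i)$ with $y_i=h(x)$. An example is $(x,o)$ with $o\sim q_i$; the mode is hidden. Thus the law of $o$ given $x$ can be any point in the convex hull of the modes of $h(x)$. The error of a classifier $g$ is $Pr(g(x)\ne h(x))$. Learning from true labels is the case $o=h(x)$.

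An *SQ algorithm* accesses the data only by submitting functions $\psi:\mathcal X\times\mathcal O\to[-1,1]$ and receiving $E\,\psi(x,o)$ up to an additive tolerance. We use three terms.

- A class is *efficiently learnable* if a single SQ algorithm reaches error $\epsilon$ on every problem with probability at least $2/3$. Its running time, its inverse tolerance, and the evaluation time of its queries and output must be $\mathrm{poly}(n,1/\epsilon)$. The output need not belong to $\mathcal H$. Such an algorithm can also be run in polynomial time on random examples.
- A model *preserves efficient learnability* if every class that is efficiently learnable from true labels is efficiently learnable in the model.
- A class is *$T(n)$-hard* if, for all large $n$, every SQ algorithm making at most $T$ queries of tolerance at least $1/T$ has error above $1/3$ with probability above $1/2$, for some problem and some valid answers. No limit is placed on computation here.

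Constants in asymptotic notation may depend on the model.

### 3.1. The ambiguity threshold

In SLL the observation is a nonempty set $S\subseteq\mathcal Y$. Ambiguity degree at most $\gamma$ means that, for every instance with label $a$,

$$Pr(a\in S\mid x)=1,\qquad Pr(b\in S\mid x)\le\gamma\quad(b\ne a).$$

These constraints define a polytope of distributions for each label, and we take its vertices as the modes. Adding further points of the polytope as modes does not change the learning problem. An irrational $\gamma$ is handled below by passing to a nearby rational.

**Theorem 3.1** *Fix $L\ge3$ and $0\le\gamma<1$, and consider SLL with ambiguity degree at most $\gamma$.*

*(a) If $\gamma<1/(L-1)$, or if $\gamma=1/(L-1)$ and $L\ge4$, efficient learnability is preserved.*

*(b) If $\gamma>1/(L-1)$, some class that is efficiently learnable from true labels is $n^{\Omega((\log\log n)^2)}$-hard, even when every superset has exactly one distractor.*

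*(c) If $\gamma\ge2/(L+1)$, some such class is $2^{n^{\Omega(1)}}$-hard, even when every superset has at most one distractor.*

The three parts cover all cases, since (c) includes $L=3$, $\gamma=1/2$. The hard classes have at most $2^n$ members. By Theorem 3.1 of Liu and Dietterich (2014), polynomially many superset examples suffice to learn them if computation is free.

### 3.2. A general condition for efficient learnability

For $\phi:\mathcal O\to\mathbb R$, write $\langle\phi,q\rangle=\sum_o\phi(o)q(o)$. A label $a$ is *exposed* in $J\subseteq I$ if there is a $\phi$ such that

- $\langle\phi,q_i\rangle=0$ for all $i\in J$ with $y_i\ne a$, and
- $\langle\phi,q_i\rangle\ge0$ for all $i\in J$ with $y_i=a$, with at least one strict inequality.

The *two exposed labels condition* says that every $J\subseteq I$ containing modes of at least two labels has at least two exposed labels. It can be checked by finitely many linear programs.

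**Theorem 3.2** *Fix a supervision model.*

*(a) If the two exposed labels condition holds, the model preserves efficient learnability.*

*(b) If the condition fails for a set $J$, some class of size at most $2^n$ is efficiently learnable from true labels and $n^{\Omega((\log\log n)^2)}$-hard in the model. The hard problems use only modes in $J$.*

Part (b) is proved in Sections 4 and 5.

**Proof of Theorem 3.2(a).** Let $\mathcal A$ learn $\mathcal H$ from true labels. By repeating $\mathcal A$ and testing its outputs, we can make its failure probability any small constant. We prove the following by induction on $|J|$. There is an inverse polynomial $\xi_J(n,\epsilon)$ such that, given an efficiently decidable $V\subseteq\mathcal X$ with

$$Pr(x\in V,\ i\notin J)\le\xi_J(n,\epsilon),$$

we can efficiently find a classifier whose errors inside $V$ have probability at most $\epsilon$. The case $J=I$, $V=\mathcal X$ gives the theorem.

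If $J$ has at most one label, a constant classifier works with $\xi_J=\epsilon$. Otherwise let $a\ne b$ be exposed by rational functions $\phi_a,\phi_b$ bounded in absolute value by $1/2$. Let $J_a,J_b\subseteq J$ be the nonempty sets of modes on which they have positive mean. Let $c>0$ be the least of these means, and put

$$\xi'=\min\{\xi_{J\setminus J_a}(n,\epsilon/2),\ \xi_{J\setminus J_b}(n,\epsilon/2)\}.$$

Define a nonnegative measure

$$m(x)=\mathbb I(x\in V)\sum_{i\in J}Pr(x,i)\,\langle\phi_a+\phi_b,q_i\rangle .$$

For every query $\psi(x,y)$ on labeled data,

$$\Big|E\big[\mathbb I(x\in V)\big(\phi_a(o)\psi(x,a)+\phi_b(o)\psi(x,b)\big)\big]-\sum_xm(x)\psi(x,h(x))\Big|\le\xi_J.\tag{1}$$

Take $\xi_J\le\xi'/2$ and the tolerance to be sufficiently small inverse polynomials. Using (1) with $\psi=1$, we certify either that the total mass of $m$ is at most $c\xi'/2$ or that it is at least $c\xi'/4$. In the first case let $g$ be arbitrary. In the second, use (1) to simulate $\mathcal A$ on the normalization of $m$ with error $c\xi'/2$, and let $g$ be its output. Either way, $m(g\ne h)\le c\xi'/2$.

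Split $V$ into $V_1=V\cap\{g=a\}$ and $V_2=V\setminus V_1$. A mode of $J_b$ in $V_1$, or of $J_a$ in $V_2$, implies $g(x)\ne h(x)$. Each of these events therefore has probability at most $\xi'/2$. Apply the induction hypothesis to $(V_1,J\setminus J_b)$ and $(V_2,J\setminus J_a)$, each with error $\epsilon/2$. The recursion has constant size, so all bounds remain polynomial. ∎

**Remark** The recursion matters. Let $L=3$. Suppose labels 1 and 2 appear alone with probability at least $1/2$ and otherwise have arbitrary distractors. Suppose label 3 always has exactly one distractor, each of the two having probability at most $0.9$. Then label 3 is not exposed in $I$. It becomes exposed once either other label is removed, so the condition holds.

**Proof of Theorem 3.1(a) and (b).** If $\gamma<1/(L-1)$, every mode of label $a$ gives $S=\{a\}$ probability at least $1-(L-1)\gamma>0$. So $\mathbb I(S=\{a\})$ exposes $a$ wherever it occurs.

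Now let $\gamma=1/(L-1)$ and $L\ge4$, and fix $J$. A mode of $a$ that never gives $\{a\}$ must be the uniform distribution $u_a$ on the pairs containing $a$. Call a label *uniform* if its only mode in $J$ is $u_a$. The other labels of $J$ are exposed as above.

- If some label $b$ is absent from $J$, then $\mathbb I(S=\{a,b\})$ exposes each uniform $a$. So all labels of $J$ are exposed.
- If all labels are present and at most one is not uniform, there are three uniform labels $a,b,e$. Then $\mathbb I(S=\{a,b\})+\mathbb I(S=\{a,e\})-\mathbb I(S=\{b,e\})$ exposes $a$, and $b$ is exposed symmetrically.

This proves (a).

If $\gamma>1/(L-1)$, let $J$ contain, for all $a\ne b$, the mode $(1-\eta)u_a+\eta\,\delta_{\{a,b\}}$ of label $a$. These modes are allowed for small rational $\eta>0$. The modes of a label $b$ span all point masses on pairs containing $b$. A function with mean zero on all labels other than $a$ thus vanishes on every pair. No label is exposed, and Theorem 3.2(b) applies. ∎

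**Remark** An exactly uniform distractor preserves efficient learnability, by the three-pair function above. The proof shows that an arbitrarily small constant amount of instance dependence destroys this property.

## 4. From Masking Patterns to Hard Learning Problems

We reduce hardness to the existence of a finite object. Let $\Omega=\{0,1\}^{N\times M}$, and let $t_r(z)$ be the number of ones in row $r$ of $z$. Expectations, norms and Fourier coefficients on a cube refer to the uniform measure unless stated otherwise. We use hypercontractivity (O'Donnell, 2014, Theorem 9.21): a polynomial $P$ of degree at most $d$ satisfies

$$\|P\|_q\le(q-1)^{d/2}\|P\|_2\qquad(q\ge2).\tag{2}$$

**Definition 4.1** Let $k,N\le B$ be positive integers. Let $M$ be a power of 16 with $B^{100k}\le M\le2^B$, and let $K$ be a positive integer or $\infty$. A *masking pattern* consists of

- a default label $a_0$;
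- for each $a\ne a_0$, a set $A_a$ of rows and a univariate polynomial $c_a$ of degree at most $k$, with $E\,c_a(t_1)=0$ and $\|c_a(t_1)\|_2\le B$;
- for each mode $i$, a function $p_i\ge0$ on $\Omega$ that depends only on the row counts.

It must have four properties.

**(P1)** $\sum_iE\,p_i=1$, and $\sum_{i:y_i=a}E\,p_i\le0.55$ for every $a$.

**(P2)** If $y_i=a\ne a_0$ and $p_i(z)>0$, then $\sum_{r\in A_a}c_a(t_r(z))\ge1$.

**(P3)** For every $o$, the function $\sum_iq_i(o)p_i$ has no Fourier coefficient of degree $1,\dots,K$.

**(P4)** $p_i\le M^N$, and the conditional expectation of $p_i$ given any $j$ rows has squared $L^2$ norm at most $BM^{j/2}$.

Property (P2) forces a low-degree bias on every nondefault label. Property (P3) says that the observations show no low-degree bias.

**Theorem 4.2** *Suppose a masking pattern exists with $B$ sufficiently large, and let $n\ge M^{7k}$. Then there is a class of at most $2^n$ functions on $\{0,1\}^n$ that is $T$-hard at this $n$, where*

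$$T=\min\{M^{K/20},\,2^B\}.$$

*The hard problems use only modes with $p_i\not\equiv0$. One efficient SQ algorithm, depending only on $L$ and $a_0$, learns all these classes from true labels.*

We first define the class and then prove three lemmas. Asymptotics in this section are as $B\to\infty$.

### 4.1. The hypothesis space

Index the columns by the field $\mathbb F$ of size $M$. Put $\kappa=M^{1/4}$ and $\ell=B^3$, and let $L'$ be the least power of two with $L'\ge L$. A *key* is a polynomial $w$ over $\mathbb F$ of degree less than $\kappa$. Fix a set $W$ of $2^{\lfloor\ell/8\rfloor}$ keys.

For $u\in\{0,1\}^\ell$ we use bits $G(u,r,e,\alpha)$, where $r\le N$ and $e,\alpha\in\mathbb F$. We also use values $F(u,w)\in\{1,\dots,L'\}$, one for each key. All the bits of $G$ and $F$ are uniform and jointly $M^{5k}$-wise independent. They are obtained by evaluating a random polynomial of degree less than $M^{5k}$ over $GF(2^M)$, which we call the *seed*. Define $z_w(u)\in\Omega$ by

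$$z_w(u)_{r,e}=G(u,r,e,w(e)).$$

The *header* is a string listing the parameters, the sets $A_a$, the seed and its field, and the integer tables $\lceil2Nc_a(t)\rceil$ for $0\le t\le M$. Each table entry has $O(M)$ bits, so the header can be padded to length $n-\ell$. We identify $u$ with the instance consisting of the header followed by $u$.

For $a\ne a_0$, set $h_w(u)=a$ if

$$F(u,w)=a\quad\text{and}\quad\sum_{r\in A_a}\big\lceil2Nc_a(t_r(z_w(u)))\big\rceil\ge2N.\tag{3}$$

All other instances receive the label $a_0$. The class is $\{h_w:w\in W\}$. The inequality in (3) follows from $\sum_rc_a(t_r)\ge1$, and it implies $\sum_rc_a(t_r)\ge1/2$.

For the hard problems, put

$$P_{w,i}(u)=L'\,\mathbb I(F(u,w)=y_i)\,p_i(z_w(u)),\qquad Z_w=2^{-\ell}\sum_{u,i}P_{w,i}(u).$$

Problem $w$ draws $(u,i)$ with probability $2^{-\ell}P_{w,i}(u)/Z_w$. By (P2), it always has $y_i=h_w(u)$. Define

$$\Phi_w(u,o)=\sum_iq_i(o)\big(P_{w,i}(u)-E\,p_i\big),\qquad\Psi_w(u,a)=\sum_{i:y_i=a}\big(P_{w,i}(u)-E\,p_i\big).$$

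Inner products of such functions average over $u$ and sum over the second argument.

For each row $r$, let $\chi_r(u)$ be the vector of all $\pm1$ characters of degree at most $k$ in the $M^2$ bits $G(u,r,\cdot,\cdot)$. Its dimension is $d\le M^{3k}$.

**Lemma 4.3** *There is a seed with the following properties.*

*(a) If a distribution $D$ gives each $u$ probability at most $1/n$, then $E_D\,\chi_r(u)$ has Euclidean norm at most $B^{2k}$ for every $r$.*

*(b) Uniformly over distinct $w,w'\in W$, we have $|Z_w-1|\le2^{-\ell/4}$, $\langle\Phi_w,\Phi_{w'}\rangle=o(T^{-2})$, and $\langle\Psi_w,\Psi_{w'}\rangle=o(1)$.*

**Proof** (a) Fix a row and a unit vector $v$. Call $u$ bad if $|v\cdot\chi_r(u)|>2(2\ell)^{k/2}$. By (2) with $q=2\ell$, this has probability at most $2^{-2\ell}$. Any $d$ inputs are independent, so $d$ bad inputs exist with probability at most $2^{-\ell d}$. Take a union bound over the rows and over a $1/2$-net of the unit sphere of size at most $5^d$.

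With probability $1-o(1)$, every net vector has fewer than $d$ bad inputs. These contribute at most $d^{3/2}/n\le1$ to $|E_D\,v\cdot\chi_r|$. Hence the norm in question is at most $6(2\ell)^{k/2}\le B^{2k}$.

(b) We first take expectations over the seed. Clearly $E\,Z_w=1$. The values $F(u,w)$ and $F(u,w')$ are independent of each other and of $G$. So the expectation of $\langle\Phi_w,\Phi_{w'}\rangle$ is the sum over $o$ of the covariance of $p^o(z_w)$ and $p^o(z_{w'})$, where $p^o=\sum_iq_i(o)p_i$.

The two matrices share fewer than $\kappa$ columns and are independent elsewhere. The covariance is the nonconstant Fourier weight of $p^o$ inside the shared columns. Consider the characters of degree $s$ with prescribed degrees in each row. They all have the same coefficient, and at most a fraction $(\kappa/M)^s=M^{-3s/4}$ of them lie in the shared columns. Grouping characters by the set of $j$ rows they meet, (P3) and (P4) bound the covariance by

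$$O(B)\sum_{j\ge1}N^jM^{j/2}M^{-\frac34\max(j,K+1)}\le O(B)\,M^{-\frac3{20}(K+1)}\sum_{j\ge1}\big(NM^{-1/10}\big)^j=o(T^{-2}).$$

The covariance is zero if $K=\infty$. The same calculation with $K=0$ gives $o(1)$ for $\Psi$.

Each quantity in (b) is an average of $2^\ell$ pairwise independent terms of size $O(M^{2N})=2^{O(B^2)}$. By Chebyshev's inequality, it deviates from its mean by more than $2^{-\ell/4}=o(T^{-2})$ with probability at most $2^{O(B^2)-\ell/2}$. There are at most $3\cdot2^{\ell/4}$ such quantities, so a union bound finishes the proof. ∎

We fix such a seed.

### 4.2. Learning from true labels

We use the algorithm of Guruswami and Sudan (1999). Given at most $P$ distinct pairs in $\mathbb F^2$ and an integer $m>\sqrt{\kappa P}$, it lists all polynomials of degree less than $\kappa$ passing through at least $m$ of the pairs, in time $\mathrm{poly}(P,M)$.

**Lemma 4.4** *The class is efficiently learnable from true labels.*

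**Proof** By estimating the probabilities of successively longer prefixes, the learner lists all instances of probability at least $\epsilon/(2Ln)$, with their labels. For each $a\ne a_0$, it estimates the probability of an unlisted instance with label $a$. It thereby either certifies that all these probabilities are at most $\epsilon/L$, or finds one that is at least $\epsilon/(2L)$.

In the first case it predicts the stored labels on the list and $a_0$ elsewhere.

In the second case, let $D$ be the conditional distribution on unlisted instances with that label $a$. All of them carry the header, so the learner reads the header from the means of the bits. No point has $D$-probability above $1/n$, so Lemma 4.3(a) applies to $v_r=E_D\,\chi_r$.

Let $w$ be the true key. By (3), some row $r$ has $E_D\,c_a(t_r(z_w))\ge1/(2N)$. For a set $C$ of columns, let $v(C)$ be the entry of $v_r$ for the character on $\{(e,w(e)):e\in C\}$. The function $c_a(t_r)$ is symmetric, with mean zero and norm at most $B$. Expanding it by Fourier levels, we find a level $1\le j\le k$ with

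$$\sum_{|C|=j}|v(C)|\ge\beta\binom Mj^{1/2},\qquad\beta=\frac1{2B^3}.$$

Let $\omega(e,\alpha)$ be the sum of the squared entries of $v_r$ whose characters involve $(e,\alpha)$. These weights sum to at most $kB^{4k}\le B^{5k}$. By Cauchy–Schwarz,

$$j\sum_{|C|=j}|v(C)|\le\binom{M-1}{j-1}^{1/2}\sum_e\sqrt{\omega(e,w(e))},$$

so $\sum_e\sqrt{\omega(e,w(e))}\ge\beta\sqrt M$. Columns with $\omega(e,w(e))<\beta^2/(4M)$ contribute at most $\beta\sqrt M/2$. By Cauchy–Schwarz again, the other columns number at least $\beta^2M/(4B^{5k})\ge MB^{-12k}$.

For every row, the learner estimates the at most $n$ entries of $v_r$ to inverse polynomial accuracy. It forms a set containing all pairs of weight at least $\beta^2/(4M)$ and none of weight below $\beta^2/(8M)$. This set has at most $MB^{12k}$ pairs. Since

$$(MB^{-12k})^2>\kappa\,MB^{12k},$$

the Guruswami–Sudan algorithm returns a polynomially long list, which for some row contains $w$. Given the header, each candidate $h_{w'}$ can be evaluated in polynomial time. The learner estimates their errors to within $\epsilon/4$ and returns the best. ∎

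### 4.3. Hardness from weak labels

**Lemma 4.5** *The class is $T$-hard.*

**Proof** Let the reference distribution take $u$ uniform and $o$ independent of $u$, with law $\sum_i(E\,p_i)q_i$. The value of a query $\psi$ in problem $w$ differs from its reference value by at most $|\langle\psi,\Phi_w\rangle|+|Z_w-1|$.

Suppose $m$ keys satisfy $\langle\psi,\Phi_w\rangle>1/(2T)$. Summing over them and using Cauchy–Schwarz with Lemma 4.3(b) gives

$$\frac{m^2}{4T^2|\mathcal O|}\le m\,2^{O(B^2)}+o(m^2T^{-2}).$$

Hence $m\le2^{O(B^2)}$. The same holds for $-\psi$. So the reference value is a valid answer for all but $2^{O(B^2)}$ keys.

For a fixed classifier $g$, apply this argument to $\Psi_w$ and the function $\mathbb I(g(u)=a)$, with threshold $0.05$. By (P1), $g$ has accuracy at most $0.6/Z_w<2/3$ for all but $2^{O(B^2)}$ keys.

Let the oracle return the reference value whenever it is valid. Fix the algorithm's random bits and run it on reference answers. For all but $(T+1)2^{O(B^2)}=o(|W|)$ keys, this is also its run on problem $w$, and its output has error above $1/3$. Averaging over the random bits gives a key on which it fails with probability $1-o(1)$. ∎

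**Proof of Theorem 4.2.** Combine Lemmas 4.3, 4.4 and 4.5. ∎

## 5. Construction of Masking Patterns

### 5.1. A pattern for large ambiguity degree

When $\gamma\ge2/(L+1)$, any one nondefault label can be removed without changing the distribution of supersets. This gives a simple pattern.

**Proof of Theorem 3.1(c).** Let $a_0=1$. For each $a\ne1$ we define a mode $(b,a)$ for every label $b\ne a$, by giving weights to supersets.

- Mode $(1,a)$ gives weight 1 to $\{1,a\}$ and weight $(L-1)/2$ to $\{1\}$.
- For $b\ne1$, mode $(b,a)$ gives weight 1 to each of $\{b,1\}$ and $\{b,a\}$, and weight $1/2$ to every other pair containing $b$.

Each mode has total weight $(L+1)/2$, so after normalization its ambiguity degree is $2/(L+1)$. For fixed $a$, the weights add up to 1 on every pair and to $(L-1)/2$ on $\{1\}$. This sum does not depend on $a$.

Use one row, and put $X=(2t_1-M)/\sqrt M$. Let $a(z)$ be the label $a\ge2$ with $|X-3a|<1$, or 2 if there is none. Set $p_{(b,a)}=\mathbb I(a(z)=a)/(L-1)$, and set $p_i=0$ for all other modes. Then (P1) and (P4) hold, and (P3) holds with $K=\infty$.

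Polynomials are dense in $L^4$ of the Gaussian measure. Approximating $\mathbb I(|X-3b|<1)$, we obtain a polynomial $g_b$ such that

$$f_b(X)=g_b(X)^2\big((X-3b)^2-1\big)$$

has negative Gaussian mean. Binomial moments converge to Gaussian moments, so $E\,f_b$ is negative and bounded away from zero for large $M$. The polynomial $c_b=(f_b-E\,f_b)/|E\,f_b|$ has constant degree, mean zero and bounded norm. It is at least 1 when $|X-3b|\ge1$, which gives (P2).

Thus patterns exist with constant $k$ for every large $B$, where $M$ is the least power of 16 that is at least $B^{100k}$. Given $n$, take the largest $B$ with $M^{7k}\le n$. Theorem 4.2 gives $T=2^B=2^{n^{\Omega(1)}}$. ∎

### 5.2. A polynomial that isolates one row count

In general we can only cancel small changes in the density of a label. We therefore need a measure that satisfies the inequality in (P2) everywhere on its support, but has the low-degree moments of a slight reweighting of the uniform measure.

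Let $R$ be a large perfect square. Asymptotics are now as $R\to\infty$. Put $k=8R$ and $B=2^{C_0R}$, and let $M$ be the least power of 16 that is at least $B^{100k}$. The integer constant $C_0$ is chosen last; the estimates below do not depend on it. Let $t_*=(M+\sqrt{RM})/2$. Choose an integer $\Delta$ such that

$$\sigma:=2\Delta\sqrt{R/M}\in\Big[\frac{160}{\ln R},\frac{161}{\ln R}\Big],\qquad\text{and put}\qquad K=\Big\lfloor\frac{R}{20000\,\sigma^2}\Big\rfloor=\Theta(R\log^2R).$$

On one row, let $\nu$ be the measure with density $\Delta\cdot\mathbb I(t\equiv t_*\bmod\Delta)$ relative to the uniform measure $U$. Write $t=t_*+j\Delta$, and let $\nu_j$ be the mass at $j$.

For $X=(2t-M)/\sqrt M$, Stirling's formula gives $2^{-M}\binom Mt=O(M^{-1/2}e^{-X^2/2})$ for all $t$, with a matching lower bound at $t_*$. Since $X=\sqrt R+\sigma j/\sqrt R$,

$$\nu_0=\Theta\big(\sigma R^{-1/2}e^{-R/2}\big),\qquad\nu_j\le O(\nu_0)\exp\Big(-\sigma j-\frac{\sigma^2j^2}{2R}\Big).\tag{4}$$

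**Lemma 5.1** *Let $\eta>0$, $0<\zeta<1$, and $b=\pi^2/(2\eta)$. There is a real polynomial $Q$ of degree at most $e^b(b+\ln(1/\zeta))$ such that $|Q(j)-\mathbb I(j=0)|\le\zeta e^{\eta|j|}$ for all integers $j$.*

**Proof** The map $\varphi(z)=(4\eta/\pi)\operatorname{artanh}z$ sends the unit disc to the strip $|\operatorname{Im}\varphi|<\eta$. Expand

$$e^{\mathrm ij\varphi(z)}=\sum_{l\ge0}Q_l(j)z^l.$$

Since $\varphi(0)=0$, each $Q_l$ is a polynomial of degree at most $l$. Cauchy's estimate gives $|Q_l(j)|\le e^{\eta|j|}$.

Every $\omega\in[-\pi,\pi]$ equals $\varphi(z)$ for some $|z|\le\tanh(b/2)\le1-e^{-b}$. Truncating the series at the stated degree therefore approximates $e^{\mathrm ij\omega}$ to within $\zeta e^{\eta|j|}$. Average over $\omega\in[-\pi,\pi]$ and take the real part. ∎

Apply the lemma with $\eta=\sigma/16$ and $\zeta=R^{-10}$. Then $e^b\le\sqrt R$, so $\deg Q\le R$. Define a nonnegative polynomial of degree at most $k$ by

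$$c(t)=Q(j)^2\Big(1+\frac{\sigma j}{8R}\Big)^{6R},\qquad j=\frac{t-t_*}{\Delta}.$$

**Lemma 5.2** *We have $c(t_*)=1+o(1)$ and*

$$\int_{j>0}c\,d\nu\le R^{-19}\nu_0,\qquad\int_{j<0}c^2\,d\nu\le R^{-39}\nu_0,\qquad\int c^2\,d\nu\le2^{O(R)}.$$

**Proof** Lemma 5.1 gives $Q(0)=1+o(1)$, and $Q(j)^2\le\zeta^2e^{\sigma|j|/8}$ for $j\ne0$. The second factor of $c$ is at most $e^{3\sigma j/4}$ when $\sigma j\ge-8R$, and it is always at most $e^{3\sigma|j|/4}$. Now use (4).

- If $j>0$, then $c\,\nu_j=O(\zeta^2\nu_0e^{-\sigma j/8})$.
- If $-8R\le\sigma j<0$, then $c^2\nu_j=O(\zeta^4\nu_0e^{-\sigma|j|/4})$.
- If $\sigma j<-8R$, then $\sigma^2j^2/(2R)\ge4\sigma|j|$, so $c^2\nu_j=O(\zeta^4\nu_0e^{-\sigma|j|})$.

Summing gives the first two bounds, since $1/\sigma=O(\log R)$. The third follows by summing $c^2\nu_j=O\big(\exp(\tfrac{11}4\sigma|j|-\sigma^2j^2/(2R))\big)$. ∎

### 5.3. Replacing a small reweighting by a constraint

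For a signed measure $\mu$ on a cube, define

$$[\mu]_d=\sup\Big\{\Big|\int P\,d\mu\Big|:\deg P\le d,\ \|P\|_2\le1\Big\}.$$

This is the Euclidean norm of the Fourier coefficients of its density up to degree $d$. Hence $[\mu\otimes\mu']_d\le[\mu]_d[\mu']_d$. For $\mu\ge0$ and any function $g$, Cauchy–Schwarz and (2) give

$$[g\mu]_{4K}^2\le3^{4K}\,[\mu]_{8K}\int g^2\,d\mu.\tag{5}$$

Put $\xi=2^{-1000K}$. Since $R=o(K)$, this is far smaller than any quantity $2^{-O(R)}$. Define the real function

$$\theta(j)=\frac1\pi\int_{\pi/2}^{3\pi/2}e^{\mathrm i\omega j}\,d\omega .$$

It has $\theta(0)=1$ and $|\theta(j)|\le2/\pi$ at all other integers.

**Lemma 5.3** *We have $[\nu-U]_{16K}\le\xi$ and $[\theta\nu]_{16K}\le\xi$.*

**Proof** The density of $e^{\mathrm i\omega j}\nu$ is

$$\sum_{l=0}^{\Delta-1}e^{\mathrm i(\omega+2\pi l)(t-t_*)/\Delta}.$$

For $\nu-U$, take $\omega=0$ and omit $l=0$. For $\theta\nu$, average over $\omega\in[\pi/2,3\pi/2]$. In either sum, every frequency is at distance at least $\pi/(2\Delta)$ from $2\pi\mathbb Z$. For each integer $m\ge1$, at most two frequencies have distance in $[m,m+1)\cdot\pi/(2\Delta)$.

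The Fourier weight of $e^{\mathrm i\alpha t}$ is distributed over degrees as $\mathrm{Bin}(M,\sin^2(\alpha/2))$. At distance at least $m\pi/(2\Delta)$, the mean of this distribution is at least $m^2R/\sigma^2\ge32K$. By the Chernoff bound, the part of degree at most $16K$ has norm at most $\exp(-m^2R/(16\sigma^2))$. Summing over $m$ gives at most $3e^{-1250K}\le\xi$. ∎

Applying the lemma and (2) to $P^2$ gives

$$\tfrac12\|P\|_2^2\le\int P^2\,d\nu\le2\|P\|_2^2\qquad(\deg P\le8K).\tag{6}$$

With Lemma 5.2, this shows $\|c\|_2\le2^{O(R)}$. Lemmas 5.2 and 5.3 then give $0\le E\,c\le O(\sqrt{\nu_0})+\xi\|c\|_2=o(1)$. Put

$$c_*=4K^5(c-E\,c),\qquad N_0=\lceil1/\nu_0\rceil=2^{O(R)}.$$

For $0\le s\le K^{-3}$, define

$$\rho_s(j)=1+s\,\mathbb I(j=0)-(1+s)\theta(j).$$

Then $0\le\rho_s\le2$ and $\rho_s(0)=0$. On a block of $N_0$ rows, let $m$ be the number of rows with count $t_*$, and set

$$\mu_s=\mathbb I\Big(\sum_rc_*(t_r)\ge1\Big)\,(\rho_s\nu)^{\otimes N_0}.$$

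**Lemma 5.4** *For $K^{-5}\le s\le K^{-3}$,*

$$\big[\mu_s-(1+s)^m\,\mathbb I(m<K)\,\nu^{\otimes N_0}\big]_{4K}\le2^{-400K}.$$

**Proof** We first compare the measures without their indicators. Let $\lambda=(1+s\,\mathbb I(j=0))\nu$, so that $\lambda^{\otimes N_0}=(1+s)^m\nu^{\otimes N_0}$. By Cauchy–Schwarz and (6), $[\mathbb I(j=0)\nu]_{8K}\le\sqrt{2\nu_0}$. Separating the constant Fourier coefficient from the others,

$$[\lambda]_{8K}^2\le(1+\xi+s\nu_0)^2+(\xi+s\sqrt{2\nu_0})^2=1+O(\nu_0).$$

Also $[\rho_s\nu-\lambda]_{8K}\le2\xi$. Both tensor powers therefore have $[\cdot]_{8K}=O(1)$. Replacing one factor at a time gives

$$\big[(\rho_s\nu)^{\otimes N_0}-\lambda^{\otimes N_0}\big]_{8K}=O(N_0\xi).$$

By (5), it now suffices to show that each indicator removes mass at most $\xi$. For the indicator of $m<K$,

$$\lambda^{\otimes N_0}(m\ge K)\le O(1)\binom{N_0}K(2\nu_0)^K=O(4^K/K!)\le\xi.\tag{7}$$

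For the other indicator, draw the rows independently from the normalization of $\rho_s\nu$. This changes the total mass by a bounded factor. Lemma 5.3 gives

$$\int(c-E\,c)\,\rho_s\,d\nu=s\nu_0\big(c(t_*)-E\,c\big)+O(\xi\|c\|_2)=(1+o(1))\,s\nu_0 .$$

Thus $\sum_rc(t_r)$ has mean $N_0\,E\,c+(1+o(1))s$, where $E\,c$ still denotes the uniform mean.

Let $Y_r=c(t_r)\,\mathbb I(t_r<t_*)$, so that $0\le Y_r\le c(t_r)$. The count $t_*$ never occurs, and $s\ge R^{-10}$. By Lemma 5.2, $\sum_rY_r$ also has mean $N_0\,E\,c+(1+o(1))s$, and the second moments of the $Y_r$ sum to $v=O(R^{-39})$.

A sum of independent nonnegative variables falls below its mean by more than $x$ with probability at most $e^{-x^2/(2v)}$. This is Chernoff's method with the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Take $x=s/2$. Except with probability $e^{-\Omega(R^{19})}=o(\xi)$,

$$\sum_r\big(c(t_r)-E\,c\big)\ge s/4\ge K^{-5}/4,$$

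which is the event retained in $\mu_s$. ∎

### 5.4. A pattern for every model that fails the condition

**Lemma 5.5** *If $J$ has at least two labels and at most one exposed label, there is a masking pattern with the parameters above that uses only modes in $J$.*

**Proof** Let $J$ have $L_J$ labels. Let $a_0$ be its exposed label, or any of its labels if none is exposed. Below, $a$ and $b$ range over the other labels of $J$, and $i$ ranges over $J$. For modes and labels outside $J$, take $p_i=0$, $A_a=\emptyset$ and $c_a=0$. We identify measures with their densities.

Stiemke's lemma says that, for finitely many vectors, either some linear functional is nonnegative on all of them and positive on one, or some combination with all coefficients positive is zero. Apply it to the modes of $a$, modulo the span of the other modes in $J$. Since $a$ is not exposed, there are numbers $\lambda_i^a$ with

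$$\sum_i\lambda_i^aq_i=0,\qquad\lambda_i^a>0\ \text{ whenever }y_i=a.$$

Scale them so that $\sum_{i:y_i=a}\lambda_i^a=1/L_J$, and put $\pi_i=\lambda_i^a$ when $y_i=a$. For the modes of $a_0$, choose positive $\pi_i$ with sum $1/L_J$.

Give each $a$ its own block $A_a$ of $N_0$ rows, and let $c_a=c_*$. Then $N=(L_J-1)N_0$. Let $m_a$ be the number of rows of $A_a$ with count $t_*$, and put

$$\bar\nu=\mathbb I(m_a<K\text{ for all }a)\,\nu^{\otimes N}.$$

Lemma 5.3 gives $[\nu^{\otimes N}-U]_{8K}=O(N\xi)$. Together with (5), and with (7) at $s=0$, this yields $[\bar\nu-U]_{4K}\le2^{-400K}$.

*Step 1: a reweighting that cancels.* For $l=1,\dots,K$, let $s_l=l^2K^{-5}$. For $m<K$, put

$$e(m)=\frac1K\sum_l(1+s_l)^m-1=O(K^{-2}).$$

Define

$$\tilde p_i=\Big(\pi_i+\sum_b\lambda_i^b\,e(m_b)\Big)\bar\nu .$$

Then $\tfrac12\pi_i\bar\nu\le\tilde p_i\le2\pi_i\bar\nu$. By the choice of the $\lambda^b_i$, for every $o$,

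$$\sum_iq_i(o)\,\tilde p_i=\Big(\sum_i\pi_iq_i(o)\Big)\bar\nu.\tag{8}$$

*Step 2: moving each label onto its constraint.* The Lagrange weights for extrapolating from $s_1,\dots,s_K$ to 0 are

$$\beta_l=\prod_{l'\ne l}\frac{l'^2}{l'^2-l^2},\qquad|\beta_l|=\frac{2\,(K!)^2}{(K-l)!\,(K+l)!}\le2.$$

They satisfy $\sum_l\beta_l(1+s_l)^m=1$ for $m<K$. For $y_i=a$, it follows that

$$\tilde p_i=\sum_l\alpha_{i,l}\,(1+s_l)^{m_a}\,\bar\nu,\qquad\alpha_{i,l}=\frac{\pi_i}K+\beta_l\sum_{b\ne a}\lambda_i^b\,e(m_b).$$

Each $\alpha_{i,l}$ depends only on rows outside $A_a$, and lies in $[0,2\pi_i/K]$.

In term $l$, replace the factor $(1+s_l)^{m_a}\mathbb I(m_a<K)\nu^{\otimes N_0}$ on block $A_a$ by $\mu_{s_l}$. Call the result $p_i'$. For modes of $a_0$, let $p_i'=\tilde p_i$. The measures $p_i'$ are nonnegative and satisfy (P2). By (5), the factor on the other blocks has $[\cdot]_{4K}=O(3^{2K})$. Lemma 5.4 then gives

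$$[p_i'-\tilde p_i]_{4K}\le2^{-300K}.\tag{9}$$

*Step 3: making the cancellation exact.* Let $\deg P\le K$ and $\|P\|_2=1$. By (2), $\|P^2\|_2\le3^K$ and $\|P^4\|_2\le49^K$. Using (9) and the comparison of $\tilde p_i$ with $\bar\nu$,

$$\int P^2\,dp_i'\ge\pi_i/4,\qquad\int P^4\,dp_i'\le3\cdot9^K.$$

Hölder's inequality gives $\int|P|\,dp_i'=\Omega(3^{-K})$.

Let $\hat p_i=\tilde p_i+\pi_i(U-\bar\nu)$. Since $[\hat p_i-p_i']_K\le2^{-299K}$, every $P$ of degree at most $K$ satisfies

$$\Big|\int P\,d(\hat p_i-p_i')\Big|\le\frac12\int|P|\,dp_i'.$$

By the Hahn–Banach theorem in $L^1(p_i')$, there is a function $g_i$ with $|g_i|\le1/2$ such that $p_i=(1+g_i)p_i'$ agrees with $\hat p_i$ on all polynomials of degree at most $K$. Averaging $g_i$ over permutations within rows makes $p_i$ a function of the row counts.

*Verification.* The support has not changed, so (P2) holds. By (8), $\sum_iq_i(o)\hat p_i$ is the constant $\sum_i\pi_iq_i(o)$. This gives (P3) and, on summing over $o$, total mass 1. Each label has mass $1/L_J+o(1)$, which gives (P1).

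For (P4), each $p_i$ is at most a constant times an average of product measures. Every row factor has density at most $2\Delta\le\sqrt M$ and mass $1+O(\nu_0)$, and $N\nu_0=O(1)$. Hence $p_i\le M^N$, and its conditional expectation given $j$ rows has squared norm $O(M^{j/2})$.

Finally, $N$ and $\|c_*\|_2$ are $2^{O(R)}$, so they are at most $B$ for a suitable $C_0$. Also $M=2^{O(R^2)}\le2^B$. ∎

**Proof of Theorem 3.2(b).** Given a large $n$, choose the largest perfect square $R$ with $M^{7k}\le n$. Since $\log M=\Theta(R^2)$, we have $\log n=\Theta(R^3)$. Lemma 5.5 and Theorem 4.2 give a class that is efficiently learnable from true labels and is $T$-hard for

$$T=M^{K/20}=2^{\Theta(R^3\log^2R)}=n^{\Theta((\log\log n)^2)}.$$

This also completes the proof of Theorem 3.1. ∎

## 6. Conclusion and Future Work

We characterized the fixed supervision models with finitely many modes that preserve efficient distribution-free SQ learnability. If every set of modes with at least two labels has two exposed labels, a supervised learner can be used to eliminate modes one region at a time. Otherwise some efficiently learnable class becomes superpolynomially hard. For superset labels, the statistical threshold is $\gamma=1$, while the threshold for preserving efficient SQ learnability is $\gamma=1/(L-1)$.

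Several questions remain. For $1/(L-1)<\gamma<2/(L+1)$, our lower bound is only slightly superpolynomial and takes effect only at very large $n$; we do not know whether it can be made exponential. Our lower bounds do not cover algorithms that inspect individual examples, and a cryptographic version would be valuable. Finally, our results leave open whether linear classifiers with three labels can be learned in polynomial time at every ambiguity degree below 1.
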